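# A Sharp Stability Barrier for Doubly Robust Matrix Completion in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decisions rest on the joint distribution of several measurements, and records of such distributions are often incomplete. For distributions on the line, Feitelberg, Choi, Agarwal and Dwivedi impute a missing matrix entry by combining three neighboring distributions. Their combination is doubly robust: it is exact when either the row neighbor or the column neighbor is exact. It is also stable, in that input errors of size $\delta$ in 2-Wasserstein distance cause a squared output error of order $\delta^2$. We prove that in dimension three and above, no rule has both properties. If $r$ is the distance to the better neighbor, every doubly robust rule has worst-case squared error of order $r\delta$ at arbitrarily small ratios $\delta/r$, and an explicit rule attains $\delta^2+r\delta$. The optimal stability exponent therefore falls from $1$ to exactly $1/2$. The barrier persists for densities bounded below, and for densities bounded above, but disappears when both bounds hold. It also shows that the Lipschitz transport structure assumed in geodesic difference-in-differences cannot exist on these classes. The proof connects double robustness to the failure of the approximation property in Banach spaces.

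## 1 Introduction

A decision seldom depends on one measurement alone. A clinician watches several vital signs together, and a planner faces demand for several products at once. When such data are indexed by unit and period, they form a matrix whose entries are multivariate distributions, some of them missing.

Feitelberg et al. (2024) developed nearest-neighbor methods for the univariate version of this problem. To impute entry $(i,j)$, their doubly robust estimator forms three barycenters: one from similar rows in column $j$, one from similar columns in row $i$, and one from the entries where those rows and columns meet. It returns the distribution with quantile function

$$
\mathcal R\big(F^{-1}_{\rm row}+F^{-1}_{\rm col}-F^{-1}_{\rm both}\big), \tag{1}
$$

where $\mathcal R$ is monotone rearrangement. Their Theorem 3 combines two properties of (1). The row and column effects cancel, which makes the bias a product of two small terms. The output is also a Lipschitz function of the inputs, so their estimation errors simply add.

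Those authors leave multivariate entries open and point to the computational cost of barycenters. We show that there is a second obstacle, which unlimited computation does not remove: the two properties of (1) become incompatible.

### 1.1 Our approach: all rules at once

There are many candidates for a multivariate version of (1). One could compose transport maps, add vector quantiles, or use parallel transport. We treat them together by keeping only the weakest consequence of a product bias: a $2\times2$ table with two equal rows, or two equal columns, must be completed correctly. We call any map with this property a *doubly robust rule*.

Let $\delta$ be the size of a perturbation of the inputs, and let $r$ be the smaller of the row and column discrepancies. For distributions on $[0,1]^d$, the best possible worst-case bounds are as follows.

| Entries | Squared change in the output |
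|---|---|
| $d=1$, unrestricted (Feitelberg et al., 2024) | $\delta^2$ |
| any $d$, densities between $1/2$ and $2$ | $\delta^2$ |
| $d\ge3$, densities at least $1/2$ | $\delta^2+r\delta$ |
| $d\ge3$, densities at most $2$ | $\delta^2+r\delta$ |
| $d\ge3$, unrestricted | $\delta^2+r\delta$ |

### 1.2 Motivating example: three vital signs

Suppose an entry is the joint distribution of a patient's heart rate, blood pressure and oxygen saturation over one time window. Double robustness is useful when the observed windows are known accurately but no neighbor matches the target closely, that is, when $\delta\ll r$. On the line, the input error then contributes $\delta^2$. With three signals, no rule can guarantee a contribution of smaller order than $r\delta$. This is the geometric mean of $\delta^2$ and the squared discrepancy $r^2$ that the correction is meant to remove.

### 1.3 Contributions

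1. **The optimal stability of doubly robust rules (Sec. 4.1).** We prove the lower bound for every rule (Thm. 1) and construct matching rules (Thm. 2).
2. **Consequences for estimation (Sec. 4.2).** The bound applies to arbitrary estimators that start from $\delta$-accurate pilot estimates (Cor. 1). It also excludes Lipschitz versions of parallel trends (Cor. 2).
3. **A limit on averaging (Sec. 4.3).** The squared influences of the inputs to a univariate barycenter sum to $1/k$. For $d\ge3$, the smallest sum attained by any averaging rule is exactly $1$ (Thm. 3).

### 1.4 Related work

**Distributional matrix completion.** Formula (1) extends the scalar estimator of Dwivedi et al. (2022). Wang and Wong (2026) complete distributional matrices through kernel mean embeddings, where linear operations are available. Peng et al. (2026) study univariate barycenters under sparse sampling. Our question concerns the Wasserstein loss in higher dimension.

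**Distributional difference-in-differences.** Recovering the fourth entry of a $2\times2$ table is also the task of Athey and Imbens (2006), and of the multivariate methods of Torous et al. (2024) and Saidi et al. (2026). Zhou et al. (2025) work in a general metric space and assume Lipschitz transport maps. For the multivariate Wasserstein metric, their theory is confined to Gaussians. Cor. 2 shows that some restriction is necessary. Cor. 1 follows the structure-agnostic formulation of Balakrishnan et al. (2023).

**Stability in optimal transport.** Hölder estimates and counterexamples are known for optimal maps and barycenters (Gigli, 2011; Delalande and Mérigot, 2023; Carlier et al., 2024). These concern particular constructions, and leave open whether a different construction could be Lipschitz. To our knowledge, no earlier lower bound covers all doubly robust rules.

**Metric and Banach space geometry.** The closest technical antecedent is Andoni et al. (2018). They embed the square root of any finite metric into the Wasserstein space over $\mathbb R^3$ by placing one extra atom on a network of chains of atoms. We borrow this device. We add a deformation of the chains, and a decoding inequality valid for all distributions, which is needed because a rule's output can be anything. The telescoping traces in our proof come from the counterexamples to the approximation property of Enflo (1973) and Davie (1973), and Lem. 2 is a variant of Davie's random construction. Nonlinear forms of that property were studied by Godefroy and Kalton (2003) and Kalton (2004).

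### 1.5 Organization

Sec. 2 gives the definitions. Sec. 3 states three geometric tools, and Sec. 4 states the main results. Sec. 5 discusses their scope. The proofs are in the appendices.

## 2 Setup and assumptions

### 2.1 Problem setup

Let $\mathcal W_2(\mathbb R^d)$ be the space of probability distributions with finite second moment, with the 2-Wasserstein distance $W_2$. Here $d$ is the dimension of an observation. We consider three classes of entries:

- $\mathcal P_{\rm all}$, all distributions on $[0,1]^d$;
- $\mathcal P_{\ge}$, those with a density at least $1/2$ on $[0,1]^d$;
- $\mathcal P_{\le}$, those with a density at most $2$.

Given a target $(i,j)$, a row $u$ and a column $v$, the observed triple is $\boldsymbol\mu=(\mu_1,\mu_2,\mu_3)=(\mu_{uj},\mu_{iv},\mu_{uv})$. Its components may also be aggregates over neighborhoods, as in (1). Define

$$
r(\boldsymbol\mu)=\min\{W_2(\mu_1,\mu_3),\,W_2(\mu_2,\mu_3)\},\qquad
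\delta(\boldsymbol\mu,\boldsymbol\nu)=\max_{i\le3}W_2(\mu_i,\nu_i).
$$

We abbreviate these to $r$ and $\delta$.

**Definition 1 (Doubly robust rule).** A doubly robust rule on a class $\mathcal P$ is a map $m:\mathcal P^3\to\mathcal W_2(\mathbb R^d)$ such that

$$
m(\mu,\nu,\nu)=m(\nu,\mu,\nu)=\mu\qquad\text{for all }\mu,\nu\in\mathcal P. \tag{2}
$$

Up to the order of the arguments, these are the identities of Mal'tsev (1954). We do not require $m$ to be computable, symmetric or measurable, and its output may leave $\mathcal P$. The rule (1) satisfies (2) and $W_2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le3\delta$.

### 2.2 Optimal transport: two standard facts

Mixing optimal couplings shows that, for probability weights $w_j$,

$$
W_2^2\Big(\sum_jw_j\mu_j,\sum_jw_j\nu_j\Big)\le\sum_jw_jW_2^2(\mu_j,\nu_j). \tag{3}
$$

The norm $\|\xi\|_{\dot H^{-1}}=\sup\{\int f\,d\xi:\int_{[0,1]^d}|\nabla f|^2\le1\}$ is a Hilbert norm. For $\mu,\nu\in\mathcal P_\ge\cap\mathcal P_\le$ it satisfies (Santambrogio, 2015, Sec. 5.5.2)

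$$
2^{-1/2}\|\mu-\nu\|_{\dot H^{-1}}\le W_2(\mu,\nu)\le2^{1/2}\|\mu-\nu\|_{\dot H^{-1}}. \tag{4}
$$

## 3 Encoding a normed space in the Wasserstein space

The results of this section do not involve matrices. They are proved in App. B.

Let $V$ be a finite-dimensional Euclidean space with norm $|\cdot|$, equipped with a second norm $\|\cdot\|\ge|\cdot|$. Write $B$ for the unit ball of $\|\cdot\|$, and $\|\psi\|_*=\sup_{y\in B}\langle\psi,y\rangle\le|\psi|$ for the dual norm.

For a finite set $Y\subset B$, let $E$ be the set of its two-element subsets. Orient each $e=\{y,y'\}$ arbitrarily and put $\omega_e=(y'-y)/\|y'-y\|$, so that $|\omega_e|\le1$. For $a\in\mathbb R^E$ and $\psi\in V$, define

$$
[a,\psi]=\Big(\sum_{e\in E}a_e^2\langle\psi,\omega_e\rangle^2\Big)^{1/2}\le|a|\,\|\psi\|_*,
$$

where $|a|$ is the Euclidean norm. This is a seminorm in $a$.

### 3.1 Encoding and decoding

**Proposition 1 (Encoding by chains of atoms).** *Let $d\ge3$, and let $\mathcal P$ be one of the three classes. Let $0\in Y_0\subset Y\subset B$ be finite with $|Y|\ge2$. Let $J\ge1$ be an integer and $\zeta>0$. There exist a positive multiple $D$ of $W_2$, distributions $\mu_y^t\in\mathcal P$ for $y\in Y$ and $t\in[0,1]$, and maps $p:\mathcal W_2(\mathbb R^d)\to V$ and $a:\mathcal W_2(\mathbb R^d)\to\mathbb R^E$, with the following properties.*

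*(i) Any two of the $\mu_y^t$ are within $\zeta$ in total variation, and*

$$
D^2(\mu_y^t,\mu_{y'}^t)\le\|y-y'\|,\qquad D(\mu_y^t,\mu_y^{t'})\le\sqrt{J|Y_0|}\;|t-t'|.
$$

*For $y\in Y_0$, we also have $D^2(\mu_y^1,\mu_0^1)\le1/J$.*

*(ii) For every $y\in Y$, we have $p(\mu_y^0)=y$ and $|a(\mu_y^0)|^2\le1/J$.*

*(iii) For all $\nu,\nu'\in\mathcal W_2(\mathbb R^d)$ and $\psi\in V$, we have $|a(\nu)-a(\nu')|\le3D(\nu,\nu')$ and*

$$
|\langle\psi,p(\nu)-p(\nu')\rangle|\le25\,D(\nu,\nu')\,[a(\nu),\psi]+38\,\|\psi\|_*\,D^2(\nu,\nu'). \tag{5}
$$

Each pair $e$ is represented by a chain of atoms, and $a_e(\nu)$ measures how much mass of $\nu$ lies in the gaps of that chain. Inequality (5) says that the decoded point $p(\nu)$ can move to first order only along chains with filled gaps. As $t$ increases, the gaps are filled on the chains joining $0$ to $Y_0$. The speed of this deformation does not depend on $Y$.

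Taking $\mu_y^0$ as the first argument in (5) and using (ii) gives

$$
\|p(\nu)-y\|\le51\big(D^2(\nu,\mu_y^0)+1/J\big). \tag{6}
$$

### 3.2 Slowly varying weights miss a random direction

**Lemma 1 (Decoupling).** *Let $H\subset V$ be a subspace of dimension $N$, and let $G,G'$ be independent with law $\mathcal N(0,I_H/N)$. Let $A:H\to\mathbb R^E$ be measurable with $|A|\le A_{\max}$. For $0<\theta\le1$,*

$$
\mathbb E\,[A(G),G]\le\big(\mathbb E|A(G)-A(G+\theta G')|^2\big)^{1/2}+\frac{\sqrt6\,A_{\max}}{\theta\sqrt N}.
$$

### 3.3 A norm that links consecutive traces

For integers $k<K$, let $V=H_k\oplus\dots\oplus H_K$ be an orthogonal sum with $\dim H_\ell=2^\ell$, and let $\Pi_\ell$ be the projection onto $H_\ell$. For $k\le\ell<K$, put

$$
U_\ell=2\Pi_\ell-\Pi_{\ell+1},\qquad \epsilon_\ell=\ell\,2^{-\ell/2}.
$$

**Lemma 2 (A Davie-type norm).** *There are universal constants $k_0$ and $C_0$ with the following property. For $K>k\ge k_0$, there exist a norm $\|\cdot\|\ge|\cdot|$ on $V$ and, for each $k\le\ell<K$, an orthonormal basis $(v_{\ell,i})_i$ of $H_\ell\oplus H_{\ell+1}$, such that*

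$$
\|v_{\ell,i}\|=1,\qquad\|U_\ell v_{\ell,i}\|_*\le\epsilon_\ell .
$$

*Moreover, for $k\le\ell\le K$, a vector $G_\ell\sim\mathcal N(0,2^{-\ell}\Pi_\ell)$ satisfies $\mathbb E\|G_\ell\|^4\le C_0$.*

## 4 Limits of doubly robust matrix completion

Throughout this section, $\mathcal P$ is any one of $\mathcal P_{\rm all}$, $\mathcal P_\ge$ and $\mathcal P_\le$.

### 4.1 The optimal stability bound

**Theorem 1 (Lower bound for every rule).** *Let $d\ge3$, and let $m$ be a doubly robust rule on $\mathcal P$. There is $c>0$, depending on $m$, with the following property. For every $L\ge0$ and $\zeta>0$, there are $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P^3$ with $\max_i\mathrm{TV}(\mu_i,\nu_i)\le\zeta$ and*

$$
W_2^2\big(m(\boldsymbol\mu),m(\boldsymbol\nu)\big)>L\,\delta^2+c\,r\,\delta .
$$

In particular, no doubly robust rule is Lipschitz. Nor can a rule satisfy $W_2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le C(\delta+r^{1-\gamma}\delta^\gamma)$ with $\gamma\in(1/2,1]$. By Young's inequality, the square of such a bound is at most $L\delta^2+cr\delta$ for any $c>0$ and a suitable $L$.

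**Theorem 2 (Matching rules).** *Let $d\ge1$.*

*(a) There is a doubly robust rule $m:\mathcal P^3\to\mathcal P$ with $W_2^2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le290\,\delta^2+72\,r\delta$.*

*(b) On $\mathcal P_\ge\cap\mathcal P_\le$, there is a doubly robust rule with $W_2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le6\delta$.*

Part (a) shows that the order $r\delta$ in Thm. 1 is exact, with no logarithmic gap. Part (b) shows that the theorem fails if both density bounds are imposed.

### 4.2 Consequences for estimation

A *completion model* is a set $\mathcal M$ of pairs $(\boldsymbol\mu,\vartheta)\in\mathcal P^3\times\mathcal W_2(\mathbb R^d)$, where $\vartheta$ is the missing entry. We require two things. First, $\mathcal M$ contains the tables with a repeated row or column, namely $((\mu,\nu,\nu),\mu)$ and $((\nu,\mu,\nu),\mu)$. Second, every triple in $\mathcal P^3$ has at least one completion. Scalar parallel trends has both features.

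**Corollary 1 (Estimation from pilot estimates).** *Let $d\ge3$, and let $\mathcal M$ be a completion model. There is $c>0$ such that, for all $L$ and $n$, some pilot triple $\boldsymbol\mu\in\mathcal P^3$ and some $\delta>0$ satisfy*

$$
\inf_{\hat\vartheta}\ \sup_{(\boldsymbol\nu,\vartheta)\in\mathcal M:\ \delta(\boldsymbol\mu,\boldsymbol\nu)\le\delta}\mathbb E\,W_2^2(\hat\vartheta,\vartheta)\ \ge\ L\delta^2+c\,r(\boldsymbol\mu)\,\delta .
$$

*The infimum is over all estimators that know $\mathcal M$, $\boldsymbol\mu$ and $\delta$, and that see $n$ independent samples from each $\nu_i$.*

**Corollary 2 (No Lipschitz parallel trends).** *For $d\ge3$, there is no family of maps $\Gamma_{\alpha,\beta}:\mathcal P\to\mathcal W_2(\mathbb R^d)$, indexed by $\alpha,\beta\in\mathcal P$, such that $\Gamma_{\alpha,\beta}(\alpha)=\beta$, $\Gamma_{\alpha,\alpha}=\mathrm{id}$ and, for finite constants $C_1,C_2$,*

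$$
\begin{aligned}
W_2(\Gamma_{\alpha,\beta}(\mu),\Gamma_{\alpha,\beta}(\nu))&\le C_1W_2(\mu,\nu),\\
W_2(\Gamma_{\alpha,\beta}(\mu),\Gamma_{\alpha',\beta'}(\mu))&\le C_2\{W_2(\alpha,\alpha')+W_2(\beta,\beta')\}.
\end{aligned}
$$

These are Assumptions 1, 3 and 4 of Zhou et al. (2025), together with the condition $\Gamma_{\alpha,\alpha}=\mathrm{id}$ that a zero trend changes nothing.

### 4.3 Averaging over neighbors

An *averaging rule* is a map $\mathcal A:\mathcal P^k\to\mathcal P$ with $\mathcal A(\mu,\dots,\mu)=\mu$. It has *influences* $\lambda_1,\dots,\lambda_k\ge0$ if, for all inputs,

$$
W_2\big(\mathcal A(\mu_1,\dots,\mu_k),\mathcal A(\nu_1,\dots,\nu_k)\big)\le\sum_j\lambda_jW_2(\mu_j,\nu_j).
$$

The univariate barycenter has $\lambda_j=1/k$. Hence $\sum_j\lambda_j^2=1/k$, which is the variance reduction in the multiplicative rate of Feitelberg et al. (2024).

**Theorem 3 (Attainable influences).** *For $d\ge3$, an averaging rule with influences $\lambda_1,\dots,\lambda_k$ exists if and only if $\sum_j\lambda_j^2\ge1$.*

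We prove Thm. 1 in App. A and the other results of this section in App. C.

## 5 Discussion

The doubly robust estimator on the line cancels bias while amplifying input errors by at most a constant. From dimension three onward, no rule does both, and the exact price is $r\delta$. A lower bound on the density, as used in the univariate theory, does not remove this price. Two-sided bounds do.

Our results are worst-case statements about errors measured in $W_2$. The hard distributions have very fine structure and differ on little mass, which is why samples do not help in Cor. 1. We do not claim that a plug-in estimator loses a power of $n$ under i.i.d. sampling. The rules in Thm. 2 establish sharpness, and we prove no product-bias guarantee for them.

Two questions remain. The construction needs segments that do not cross, so it leaves $d=2$ open. We also do not know whether $c$ in Thm. 1 can be chosen independently of the rule.

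## A Proof of Thm. 1

### A.1 Overview of the proof

Suppose the theorem fails for $m$. Then for every $c>0$ there are $L_c\ge0$ and $\zeta_c>0$ such that

$$
W_2^2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le L_c\delta^2+c\,r\delta\qquad\text{whenever }\max_i\mathrm{TV}(\mu_i,\nu_i)\le\zeta_c. \tag{7}
$$

This inequality is homogeneous, so it also holds when all distances are measured in a multiple $D$ of $W_2$. In this appendix, $C$ denotes constants that depend only on $L_1$.

We apply $m$ to encoded points and decode the output. This gives a map $P$ from the space of Lem. 2 to itself. Let $\tau_\ell$ be the normalized trace on $H_\ell$ of its averaged derivative. We prove three claims:

- $\tau_k$ is close to $1$, by the first identity in (2).
- $\tau_\ell$ barely changes with $\ell$, by the choice of norm.
- $\tau_K$ is close to $0$, by the second identity in (2).

Together they are contradictory.

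### A.2 The decoded map

**Parameters.** Let $k$ be large, and set $J=k^2$ and $T=k(3k^2)^{2^{k-1}}$. Choose $c>0$ and then an integer $M$ such that

$$
L_cT^2/M+cT\le k^{-3}. \tag{8}
$$

These choices are made before $K$.

For $K>k$, take $V$ and its norm from Lem. 2. Let $Y_0$ be a maximal $k^{-2}$-separated subset of $B\cap H_k$ containing $0$. Comparing volumes gives $|Y_0|\le(3k^2)^{2^k}$, so $\sqrt{J|Y_0|}\le T$. Let $Y\supset Y_0$ be a finite $2^{-K}$-net of $B$. Apply Prop. 1 with $\zeta=\min(\zeta_1,\zeta_c)$.

The radial retraction $R(z)=z/\max(1,\|z\|)$ is 2-Lipschitz for $\|\cdot\|$. Let $y(z)$ be a point of $Y$ nearest to $R(z)$, with ties broken in a fixed order. Writing $y=y(z)$, define

$$
\sigma_t(z)=m(\mu_y^0,\mu_0^t,\mu_y^t),\qquad P_t(z)=p(\sigma_t(z)),\qquad A_t(z)=a(\sigma_t(z)),
$$

and let $P=P_1$. For fixed $t$, these are measurable functions of $z$ with finitely many values. Every triple used here has $r\le D(\mu_0^t,\mu_y^t)\le1$.

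**Consequences of double robustness.** The second identity in (2) gives $\sigma_0(z)=\mu_0^0$. Hence

$$
P_0\equiv0. \tag{9}
$$

The first identity gives $m(\mu_y^0,\mu_y^t,\mu_y^t)=\mu_y^0$. Compare this triple with the one defining $\sigma_t(z)$. Here $r\le\delta=D(\mu_0^t,\mu_y^t)$, so (7) with $c=1$ yields

$$
D^2(\sigma_t(z),\mu_y^0)\le C\,D^2(\mu_0^t,\mu_y^t)\le C .
$$

At $t=1$, Prop. 1(i) also gives $D^2(\mu_0^1,\mu_y^1)\le2\,\mathrm{dist}(y,Y_0)+2k^{-2}$, with the distance taken in $\|\cdot\|$. By (6) and Prop. 1(ii)–(iii),

$$
|A_t|\le C,\qquad\|P_t\|\le C,\qquad\|P(z)-y(z)\|\le C\big(\mathrm{dist}(y(z),Y_0)+k^{-2}\big). \tag{10}
$$

**Consequences of stability.** Replacing $z$ by $z'$ perturbs the triple by $\delta\le\|y(z)-y(z')\|^{1/2}\le\sqrt2$. Thus (7) with $c=1$ gives

$$
D(\sigma_t(z),\sigma_t(z'))\le C\big(\|z-z'\|+2^{-K}\big)^{1/4}. \tag{11}
$$

Changing $t$ by $1/M$ perturbs the triple by $\delta\le T/M$. Thus (7) and (8) give

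$$
\sum_{j=1}^MD^2\big(\sigma_{j/M}(z),\sigma_{(j-1)/M}(z)\big)\le k^{-3}. \tag{12}
$$

**The traces.** Put $s_k=k^{-1}$, $s_K=k^{-2}$, and $s_\ell=\ell^{-3}$ for $k<\ell<K$. Then $s_\ell\ge\ell^{-3}$ for all $\ell$, and $\sum_{\ell>k}s_\ell\le2k^{-2}$. With independent $G_\ell\sim\mathcal N(0,2^{-\ell}\Pi_\ell)$, define

$$
Z=\sum_{\ell=k}^Ks_\ell G_\ell,\qquad\tau_\ell=s_\ell^{-1}\,\mathbb E\langle G_\ell,P(Z)\rangle .
$$

For $k$ above a universal constant, we claim that

$$
|\tau_k-1|\le C/k, \tag{13}
$$

$$
|\tau_\ell-\tau_{\ell+1}|\le C\ell^6\,2^{-\ell/14}\qquad(k\le\ell<K), \tag{14}
$$

$$
|\tau_K|\le C/k+Ck^2M\,2^{-K/16}. \tag{15}
$$

Add these inequalities and let $K\to\infty$. Since $M$ and $C$ do not depend on $K$, we obtain

$$
1\le C/k+C\sum_{\ell\ge k}\ell^62^{-\ell/14}.
$$

This is false for large $k$. It remains to prove the three claims.

### A.3 Proof of claim (13)

The point $R(s_kG_k)$ lies in $B\cap H_k$, and $2^{-K}\le k^{-2}$. Therefore

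$$
\mathrm{dist}(y(Z),Y_0)\le2k^{-2}+2\|Z-s_kG_k\|.
$$

Also,

$$
\|y(Z)-Z\|\le k^{-2}+(\|Z\|-1)_+\le k^{-2}+\|Z\|^2.
$$

By Lem. 2 and Minkowski's inequality, both $\|Z-s_kG_k\|$ and $\|Z\|^2$ have $L^2$ norm at most $Ck^{-2}$. So (10) gives $(\mathbb E|P(Z)-Z|^2)^{1/2}\le Ck^{-2}$.

Since $\mathbb E|G_k|^2=1$, we have $\tau_k-1=k\,\mathbb E\langle G_k,P(Z)-Z\rangle$. The Cauchy–Schwarz inequality gives (13).

### A.4 Proof of claim (14)

Fix $\ell$. Write $N=2^\ell$ and $h=N^{-4/7}$. For $1\le i\le3N$, write $v_i=v_{\ell,i}$ and $\psi_i=U_\ell v_i$. For every $x\in V$,

$$
\sum_i\langle\psi_i,x\rangle^2=|U_\ell x|^2\le4|x|^2. \tag{16}
$$

We estimate the following quantity in two ways:

$$
\Delta=\sum_i\mathbb E\langle\psi_i,P(Z+hv_i)-P(Z)\rangle .
$$

**The decoding inequality.** Since $\|v_i\|=1$ and $2^{-K}\le h$, (11) gives $D(\sigma_1(Z),\sigma_1(Z+hv_i))\le Ch^{1/4}$. Applying (16) to each $\omega_e$ and using (10),

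$$
\sum_i[A_1(Z),\psi_i]\le\sqrt{3N}\Big(\sum_i[A_1(Z),\psi_i]^2\Big)^{1/2}\le2\sqrt{3N}\,|A_1(Z)|\le C\sqrt N .
$$

Now use (5) with $\nu=\sigma_1(Z)$, together with $\|\psi_i\|_*\le\ell/\sqrt N$. This yields

$$
|\Delta|\le C\big(h^{1/4}\sqrt N+\ell\,h^{1/2}\sqrt N\big). \tag{17}
$$

**A Gaussian change of measure.** Let $\Sigma=\sum_js_j^22^{-j}\Pi_j$ be the covariance of $Z$. The variable $\xi_i=\langle v_i,\Sigma^{-1}Z\rangle$ is a centered Gaussian with variance

$$
q_i=\langle v_i,\Sigma^{-1}v_i\rangle\le2N(\ell+1)^6.
$$

For large $k$, we therefore have $h^2q_i\le1$. The likelihood ratio of $Z+hv_i$ with respect to $Z$ is

$$
\exp(h\xi_i-h^2q_i/2)=1+h\xi_i+\varrho_i,
$$

where the remainder satisfies $\mathbb E\varrho_i^2=e^{h^2q_i}-1-h^2q_i\le(h^2q_i)^2$. Hence

$$
\Delta=h\,\mathbb E\sum_i\langle\psi_i,P(Z)\rangle\xi_i+\mathbb E\sum_i\langle\psi_i,P(Z)\rangle\varrho_i .
$$

The $v_i$ form an orthonormal basis of the range of $U_\ell$. So the first expectation is

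$$
\mathbb E\langle U_\ell P(Z),\Sigma^{-1}Z\rangle=2\cdot2^\ell\tau_\ell-2^{\ell+1}\tau_{\ell+1}=2N(\tau_\ell-\tau_{\ell+1}).
$$

By Cauchy–Schwarz, (16) and $|P|\le C$, the second is at most $C\ell^6h^2N^{3/2}$ in absolute value. Combining this with (17) and dividing by $2Nh$,

$$
|\tau_\ell-\tau_{\ell+1}|\le C\big(h^{-3/4}N^{-1/2}+\ell\,h^{-1/2}N^{-1/2}+\ell^6hN^{1/2}\big).
$$

The three terms equal $N^{-1/14}$, $\ell N^{-3/14}$ and $\ell^6N^{-1/14}$. This proves (14).

### A.5 Proof of claim (15)

By (9), $P=\sum_{j=1}^M(P_{j/M}-P_{(j-1)/M})$. Apply (5) to each increment with $\psi=G_K$. By (12), the steps have $D$-length at most $1$, and their squared lengths sum to at most $k^{-3}$. Since $\mathbb E\|G_K\|_*\le1$,

$$
|\tau_K|\le k^2\Big(25\sum_{j=1}^M\mathbb E\,[A_{j/M}(Z),G_K]+38k^{-3}\Big).
$$

Condition on $Z'=Z-s_KG_K$. Apply Lem. 1 on $H_K$ to the map $x\mapsto A_t(Z'+s_Kx)$, with $\theta=2^{-K/4}$. By (11), Prop. 1(iii) and Lem. 2, the first term in Lem. 1 is at most

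$$
C\Big(\mathbb E\big(\theta\|G_K\|+2^{-K}\big)^{1/2}\Big)^{1/2}\le C\,2^{-K/16}.
$$

By (10), the second term is at most $C\,2^{-K/4}$. This proves (15), and hence Thm. 1. ∎

## B Proofs of the results in Sec. 3

### B.1 Proof of Prop. 1: Encoding by chains of atoms

**The segments.** Choose distinct points $x_y$, $y\in Y$, on the curve $s\mapsto(s,s^2,s^3,0,\dots,0)$. Any four points of this curve are affinely independent. So the segments $[x_y,x_{y'}]$ meet only at shared endpoints. This is the only use of $d\ge3$.

Let $\mathcal X$ be the union of the segments, and let $\mathsf d(x)$ be the distance from $x$ to $\mathcal X$. The *star* of $y$ is the union of the half-open initial thirds of the segments leaving $x_y$. The stars and the open segments form an open cover of the compact set $\mathcal X$. Hence there is $\rho>0$ such that every subset of $\mathcal X$ of diameter at most $6\rho$ lies in one member of the cover.

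Let $u$ be a function on $\mathcal X$ that is constant on each star. On $\{\mathsf d<3\rho\}$, let $\tilde u(x)$ be the value of $u$ at a point of $\mathcal X$ nearest to $x$. For $x'$ close to $x$, every point nearest to $x'$ lies within $3\rho$ of $x$. All such points therefore lie in one star or in one open segment. So $\tilde u$ is well defined. Locally, it is either constant or the composition of $u$ with the orthogonal projection onto one segment.

**The grid.** Let $\kappa>0$. Divide the segment for $e=\{y,y'\}$ into $n_e$ intervals of equal length $h_e$, where $n_e$ is the smallest positive multiple of $3$ with $n_eh_e^2\le\kappa\|y-y'\|$. Call their endpoints *grid points*. Fix $\kappa$ so small that, for all $e$,

$$
\tfrac12\kappa\|y-y'\|\le n_eh_e^2\le\kappa\|y-y'\|,\qquad h_e\le\rho,\qquad\kappa\le\rho^2|E|^{-1/2}. \tag{18}
$$

On the middle third of segment $e$, let $w_e$ be the distance to the nearest grid point of that segment. Set $w_e=0$ on the rest of $\mathcal X$, and write $w=(w_e)_e$. The integral of $w_e$ along the segment is $n_eh_e^2/12$.

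Define $g:\mathcal X\to V$ by $g(x_y)=y$, with arclength derivative

$$
g'=\frac{12\,w_e}{n_eh_e^2}\,(y'-y)
$$

along the segment from $x_y$ to $x_{y'}$. Both $w$ and $g$ are constant on stars.

**The test functions.** Put

$$
\chi=\min\{1,(2-\mathsf d/\rho)_+\},\qquad\beta=\min\{\mathsf d,(3\rho-\mathsf d)_+\},
$$

$$
\Phi=\chi\,\tilde g,\qquad b=\chi\,\tilde w+|E|^{-1/2}\beta\,(1,\dots,1),
$$

with $\Phi$ and $b$ equal to zero where $\mathsf d\ge3\rho$. These functions are bounded and locally Lipschitz. Moreover, $\Phi=y$ near $x_y$, and $b=0$ at every grid point.

Write $\mathrm{lip}f(x)=\limsup_{x'\to x}|f(x')-f(x)|/|x'-x|$. We have $\mathrm{lip}\,\tilde w\le1$, $|\tilde w|\le\rho/2$, $\mathrm{lip}\,\chi\le1/\rho$ and $\mathrm{lip}\,\beta\le1$. So $b$ is 3-Lipschitz.

Next we bound the slope of $\langle\psi,\Phi\rangle$ by the product rule. First, (18) gives

$$
\chi\,\mathrm{lip}\langle\psi,\tilde g\rangle\le\frac{24}\kappa[\chi\tilde w,\psi]\le\frac{24}\kappa[b,\psi].
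$$

Second, $g$ takes values in the convex hull of $Y$, and $0\in Y\subset B$. Thus $|\langle\psi,\tilde g\rangle|\le\max_e|\langle\psi,\omega_e\rangle|$. The slope of $\chi$ vanishes outside $\{\rho\le\mathsf d\le2\rho\}$, and $\beta\ge\rho$ on that set. Hence

$$
|\langle\psi,\tilde g\rangle|\,\mathrm{lip}\,\chi\le\frac{|E|^{1/2}}{\rho^2}[b,\psi]\le\frac1\kappa[b,\psi].
$$

Together these give $\mathrm{lip}\langle\psi,\Phi\rangle\le25[b,\psi]/\kappa$. The function $[b,\psi]$ is $3\|\psi\|_*$-Lipschitz. Integrating along a line therefore gives, for all $x,x'\in\mathbb R^d$,

$$
|\langle\psi,\Phi(x)-\Phi(x')\rangle|\le\frac{25}\kappa|x-x'|\,[b(x),\psi]+\frac{38}\kappa\|\psi\|_*|x-x'|^2. \tag{19}
$$

**The atomic measures.** Let $\alpha_y^t$ be the sum of the following atoms:

1. a unit atom at each grid point;
2. for each grid interval $[x,x']$ on a segment joining $x_0$ to a point $x_{y'}$ with $y'\in Y_0\setminus\{0\}$, unit atoms at $x+t(j/J)(x'-x)$ for $1\le j<J$;
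3. one extra unit atom at $x_y$;
4. a fixed atom at $x_0$ carrying at least a fraction $1-\zeta$ of the total mass.

For two measures of equal mass, let $D^2$ be their optimal quadratic transport cost divided by $\kappa$.

To move the extra atom from $x_y$ to $x_{y'}$, shift one unit of mass across each grid interval between them. This costs $n_eh_e^2\le\kappa\|y-y'\|$.

Changing $t$ to $t'$ moves only the atoms in item 2. On each of the fewer than $|Y_0|$ segments involved, this costs at most $Jn_eh_e^2|t-t'|^2\le\kappa J|t-t'|^2$.

At $t=1$, the segment from $x_0$ to $x_y$, for $y\in Y_0\setminus\{0\}$, carries atoms at spacing $h_e/J$. Shifting along it costs $n_eh_e^2/J\le\kappa/J$.

So the three distance bounds in (i) hold for the $\alpha_y^t$.

**Passing to densities.** Convolve every $\alpha_y^t$ with the uniform distribution on a centered ball of radius less than $\rho$. Take the radius so small that $\Phi=y$ on the ball of that radius around $x_y$, and that $\int|b|^2\le\kappa/(2J)$ for the convolved measures at $t=0$. The latter is possible because all atoms then sit at grid points.

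Now add a common background measure on a large cube $Q\supset\{\mathsf d\le3\rho\}$.

- For $\mathcal P_\ge$ and $\mathcal P_{\rm all}$, use the uniform measure on $Q$ with the same mass as $\alpha_y^t$. The resulting density is at least half its average over $Q$. Since $b$ has compact support, the background contributes at most $\kappa/(2J)$ to $\int|b|^2$ when $Q$ is large.
- For $\mathcal P_\le$, let $\varkappa$ bound the densities of all the convolved measures. Use the constant density $\varkappa$ on $Q\cap\{\mathsf d\ge3\rho\}$, where $b=0$. The resulting density is at most $\varkappa$, and its average is at least $\varkappa/2$ when $Q$ is large.

Call the resulting measures $\mu_y^t$. Convolution and the addition of a common measure do not increase transport costs. Rescaling $Q$ to $[0,1]^d$ and normalizing the mass identifies the $\mu_y^t$ with members of $\mathcal P$, and $D$ with a multiple of $W_2$. Item 4 gives the total variation bound, so (i) holds. We use the same rescaling to regard any element of $\mathcal W_2(\mathbb R^d)$ as a measure of this common mass.

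**Decoding.** Define

$$
p(\nu)=\int\Phi\,d(\nu-\mu_0^0),\qquad a_e(\nu)=\Big(\frac1\kappa\int b_e^2\,d\nu\Big)^{1/2}.
$$

Property (ii) holds by construction. Let $\pi$ be an optimal coupling of $\nu$ and $\nu'$. Minkowski's inequality in each coordinate gives

$$
|a(\nu)-a(\nu')|^2\le\frac1\kappa\int|b(x)-b(x')|^2\,d\pi\le9D^2(\nu,\nu').
$$

Finally, integrate (19) against $\pi$ and apply Cauchy–Schwarz to the first term. Since $\kappa^{-1}\int[b,\psi]^2\,d\nu=[a(\nu),\psi]^2$, this gives (5). ∎

### B.2 Proof of Lem. 1: Decoupling

Let $\bar A(x)=\mathbb EA(x+\theta G')$. Then

$$
[A(G),G]\le|A(G)-\bar A(G)|\,|G|+[\bar A(G),G].
$$

By the Cauchy–Schwarz and Jensen inequalities, the first term has expectation at most $(\mathbb E|A(G)-A(G+\theta G')|^2)^{1/2}$.

For the second term, fix $e$ and a unit vector $u\in H$, and write $f=\bar A_e$. Differentiating the Gaussian density gives $\partial_uf(x)=(N/\theta)\,\mathbb E\{A_e(x+\theta G')\langle u,G'\rangle\}$. Hence

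$$
(\partial_uf(x))^2\le N\theta^{-2}\,\mathbb EA_e(x+\theta G')^2.
$$

Put $X=\mathbb E\{\langle u,G\rangle^2f(G)^2\}$. Gaussian integration by parts gives

$$
X=\frac1N\mathbb Ef^2+\frac2N\mathbb E\{\langle u,G\rangle f\,\partial_uf\}\le\frac1N\mathbb Ef^2+\frac X2+\frac2{N^2}\mathbb E(\partial_uf)^2 .
$$

Thus $X\le6N^{-1}\theta^{-2}\,\mathbb EA_e(G+\theta G')^2$.

Choose $u$ parallel to the projection of $\omega_e$ onto $H$, which has length at most one. Summing over $e$ gives $\mathbb E[\bar A(G),G]^2\le6A_{\max}^2/(N\theta^2)$. ∎

### B.3 Proof of Lem. 2: A Davie-type norm

We use Lévy's inequality (Vershynin, 2018, Thm. 5.1.4). It states that an $L$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $x$ with probability at most $2\exp(-c_0nx^2/L^2)$, for a universal $c_0>0$.

Choose the orthonormal bases independently and uniformly at random. We show that, with positive probability,

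$$
|\langle U_\ell v_{\ell,i},v_{\ell',i'}\rangle|\le\epsilon_\ell\qquad\text{for all }\ell,i,\ell',i'. \tag{20}
$$

The pairing vanishes unless $|\ell-\ell'|\le1$. This leaves at most $32\cdot4^\ell$ pairs for each $\ell$.

If $(\ell,i)=(\ell',i')$, the pairing is a 4-Lipschitz function of $v_{\ell,i}$. Its mean is zero because $U_\ell$ has trace zero. Otherwise, condition on $v_{\ell',i'}$. Then $v_{\ell,i}$ is uniform on the sphere of a space of dimension at least $3\cdot2^\ell-1$, and the pairing is linear and 2-Lipschitz in it.

In both cases, the bound in (20) fails with probability at most $2e^{-c_1\ell^2}$, for a universal $c_1>0$. Since $\sum_{\ell\ge k_0}64\cdot4^\ell e^{-c_1\ell^2}<1$ for large $k_0$, suitable bases exist. Fix them and define

$$
\|x\|=\max\Big\{|x|,\ \max_{\ell,i}\frac{|\langle U_\ell v_{\ell,i},x\rangle|}{\epsilon_\ell}\Big\}.
$$

Then $\|v_{\ell,i}\|=1$ by (20), and $\|U_\ell v_{\ell,i}\|_*\le\epsilon_\ell$ by definition.

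For $x=G_\ell$, only levels $\ell-1$ and $\ell$ contribute to the inner maximum. It is therefore the largest absolute value of at most $5\cdot2^\ell$ centered Gaussians, each with standard deviation at most $2/(\ell-1)$. By the Gaussian tail bound and a union bound, its $L^4$ norm is $O(\ell^{-1/2})$. Also $\mathbb E|G_\ell|^4\le3$. ∎

## C Proofs of the remaining results

### C.1 Proof of Thm. 2: Matching rules

**Part (a).** Let $s_1=W_2(\mu_1,\mu_3)$, $s_2=W_2(\mu_2,\mu_3)$ and $s=s_1+s_2$. Put $\phi=s_1/s$, with $\phi=1/2$ if $s=0$. Define

$$
w=\min\{1,(3\phi-1)_+\},\qquad m(\boldsymbol\mu)=w\mu_1+(1-w)\mu_2 .
$$

This mixture lies in $\mathcal P$ and satisfies (2). Use primes for the corresponding quantities of $\boldsymbol\nu$. Passing through $w'\mu_1+(1-w')\mu_2$, and using (3) and $W_2(\mu_1,\mu_2)\le s$, we get

$$
W_2^2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le2|w-w'|s^2+2\delta^2 .
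$$

If $s\le12\delta$, this is at most $290\delta^2$.

Suppose instead that $s>12\delta$. Since $|s_i-s_i'|\le2\delta$, we have $s'>0$ and

$$
|\phi-\phi'|=\frac{|(s_1-s_1')s_2'-(s_2-s_2')s_1'|}{ss'}\le\frac{2\delta}s<\frac16 .
$$

If $r<s/6$, then $\phi<1/6$ or $\phi>5/6$, and so $w=w'$. If $r\ge s/6$, then $2|w-w'|s^2\le12\delta s\le72r\delta$.

**Part (b).** The class $\mathcal P_\ge\cap\mathcal P_\le$ is convex and compact for $W_2$. By (4), it is also compact for the $\dot H^{-1}$ norm. Let $m(\boldsymbol\mu)$ be the Hilbert projection of $\mu_1+\mu_2-\mu_3$ onto it. Then (2) holds. The projection is nonexpansive, so (4) gives the bound $\sqrt2\cdot3\sqrt2\,\delta=6\delta$. ∎

### C.2 Proofs of Cors. 1 and 2

For Cor. 1, select one completion $m(\boldsymbol\mu)$ of each triple so that (2) holds. Apply Thm. 1 with $8L$ in place of $L$ and with $\zeta=1/(6n)$. This gives triples $\boldsymbol\mu\ne\boldsymbol\nu$ whose sample laws $\mathbb P,\mathbb P'$ are within $1/2$ in total variation. Take $\boldsymbol\mu$ as the pilot and $\delta=\delta(\boldsymbol\mu,\boldsymbol\nu)$. The larger of the two risks of any estimator is at least

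$$
\frac12\int\Big\{W_2^2(\hat\vartheta,m(\boldsymbol\mu))+W_2^2(\hat\vartheta,m(\boldsymbol\nu))\Big\}\,d(\mathbb P\wedge\mathbb P')\ \ge\ \frac18W_2^2(m(\boldsymbol\mu),m(\boldsymbol\nu)).
$$

The corollary follows with $c/8$ in place of $c$.

For Cor. 2, such a family would make $m(\boldsymbol\mu)=\Gamma_{\mu_3,\mu_1}(\mu_2)$ a doubly robust rule with $W_2(m(\boldsymbol\mu),m(\boldsymbol\nu))\le(C_1+2C_2)\delta$. This contradicts Thm. 1. ∎

### C.3 Proof of Thm. 3: Attainable influences

If $\sum_j\lambda_j^2\ge1$, take the mixture with weights $\lambda_j^2/\sum_i\lambda_i^2$. It has the required influences by (3).

Conversely, let $\mathcal A$ have influences $\lambda_j$, and put $\Lambda=\sum_j\lambda_j$. Apply Prop. 1 to $V=\mathbb R^N$ with $\|\cdot\|=|\cdot|$, $Y_0=\{0\}$, $J=\zeta=1$, and a $1/N$-net $Y$ of $B$ containing $0$. Define $y(z)$ as in App. A. Let $\sigma_j(z)$ be the output of $\mathcal A$ when its first $j$ inputs are $\mu^0_{y(z)}$ and the others are $\mu_0^0$. Then

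$$
D(\sigma_j(z),\sigma_{j-1}(z))\le\lambda_j,\qquad D(\sigma_j(z),\sigma_j(z'))\le\Lambda\big(2|z-z'|+2/N\big)^{1/2},
$$

and $|a(\sigma_j(z))|\le1+3\Lambda$. Also $p(\sigma_0(z))=0$ and $p(\sigma_k(z))=y(z)$. For $G\sim\mathcal N(0,I/N)$, inequality (5) gives

$$
\mathbb E\langle G,y(G)\rangle\le25\sum_j\lambda_j\,\mathbb E\,[a(\sigma_j(G)),G]+38\sum_j\lambda_j^2 .
$$

Let $N\to\infty$. The left side tends to $1$, because $|G|\to1$ in $L^2$. The first sum on the right tends to $0$, by Lem. 1 with $\theta=N^{-1/4}$. Thus every averaging rule satisfies $\sum_j\lambda_j^2\ge1/38$.

Finally, compose $\mathcal A$ with itself along a $k$-ary tree of depth $s$. The result is an averaging rule whose influences are the products $\lambda_{j_1}\cdots\lambda_{j_s}$. Hence $(\sum_j\lambda_j^2)^s\ge1/38$ for every $s$, which forces $\sum_j\lambda_j^2\ge1$. ∎
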